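# Pinwheel density, ground states and Euclidean symmetry in a model of orientation maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the long-range Swift–Hohenberg model of orientation maps, amplitude equations assign one energy to exponentially many quasiperiodic planforms, most of which have pinwheel density close to $\pi$. We minimize the energy of the full model, without a planform ansatz, over all statistically homogeneous maps of amplitude $O(\sqrt r)$ as the distance $r$ from threshold tends to zero. We assume that the nonlocal term saturates the instability, and that its range is large and lies in a periodic family of intervals. The degeneracy is then lifted at the next order in $r$. With orientation shift symmetry, the wave vectors of optimal maps gather on a half circle. Their pinwheel density, measured in large windows after smoothing, tends in probability to $\sqrt{\pi^2-8}\approx1.37$ as the range grows. With only Euclidean symmetry the limit is $\sqrt{\pi^2-8+8q^2}$, where $q$ is the order parameter of shift symmetry breaking. It equals $\pi$ for every fixed breaking strength $0<|\epsilon|\le1$.

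---

A rotation of the visual scene moves contours and turns them by the same angle. Models of the visual cortex should therefore be symmetric under the Euclidean group E(2), acting jointly on position and preferred orientation [1]. Many models also allow all preferred orientations to be shifted independently of position. One would like to know whether this additional shift symmetry affects the predicted number of pinwheels, the point defects of the orientation map. In several distantly related mammals there are close to $\pi$ pinwheels per squared column spacing [2].

The standard explanation of this value rests on the long-range model of Wolf [3]. Near threshold its amplitude equations select planforms with $n$ equally spaced wave axes. On each axis either direction can be active, and all $2^n$ choices have equal energy. Kaschube, Schnabel and Wolf [4] found that their pinwheel densities fill the interval $[\sqrt{\pi^2-8},\pi]$ for large $n$, and that most choices give nearly $\pi$. Schnabel, Kaschube and Wolf [5] reduced the symmetry to E(2). They found that the energies stay equal and that the interval shrinks, and they concluded that weak shift symmetry breaking (SSB) changes little qualitatively. The degeneracy also appears in recent extensions of the model [6]. These analyses compare finitely many modes at leading order. Higher orders involve small divisors [7], and the existence theorem for quasipatterns in [8] does not address minimality. The optimal map of the model, and its pinwheel density, have thus remained undetermined.

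Here we determine them near threshold, for a set of large interaction ranges of positive density. We write the energy of an arbitrary map as a sum of squares plus a remainder that yields the next order. This shows that optimal maps converge locally to the planforms of [5], and it produces an Ising energy for the $2^n$ choices. That energy favors the most anisotropic choice, which has the *lowest* pinwheel density. In this regime the value $\pi$ is optimal only if shift symmetry is broken. The squares come from a linear programming bound of the kind used by Yudin and by Cohn and Kumar [9], which is related to earlier work on one-dimensional crystals [10]. The Gaussian limit uses the moment method, as in [11].

An orientation map is a complex field $z(\mathbf x)$, and its pinwheels are its zeros. We set the critical wavenumber to $1$, so the column spacing is $\Lambda=2\pi$. The model of [5] is
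$$\partial_tz=rz-D^2z+\epsilon rM\bar z-N[z],\qquad D=1+\nabla^2,\tag{1}$$
$$N[z]=(g-1)|z|^2z+(2-g)\big(z\,K*|z|^2+\tfrac12\bar z\,K*z^2\big).$$
Here $M$ has symbol $e^{4i\arg k}$, and $\hat K(k)=e^{-\sigma^2|k|^2/2}$. We fix $0<g<1$. The substitution $z\to iz$ reverses $\epsilon$, so we take $\epsilon\ge0$. For $z=\sqrt r\,u$, the energy per area of the gradient flow (1) is $r^2$ times
$$\mathcal E_r[u]=r^{-1}\langle|Du|^2\rangle-\langle|u|^2\rangle-\epsilon\,\mathrm{Re}\langle\bar uM\bar u\rangle+Q[u],\qquad Q[u]=\tfrac12\langle\bar uN[u]\rangle.\tag{2}$$

Since $Q$ is negative on narrow bumps, the amplitude must be restricted. Fix $A$. An *admissible map* is a stationary random field with $C^2$ realizations, $|u|\le A$ and $\langle|Du|^2\rangle<\infty$, where $\langle\cdot\rangle$ denotes expectation. Periodic maps of any period and quasiperiodic maps are included, by viewing them from a random point. We call an admissible map *optimal* if $\mathcal E_r[u]\le\inf\mathcal E_r+r$.

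Limits are taken in law, for the weak-$*$ topology on $\{|u|\le A\}$. This space is compact and metrizable, and multilinear operators with Schwartz kernels map it continuously into $C^\infty_{\rm loc}$.

The angle-dependent interaction function of the model is
$$G(\alpha)=g+(2-g)e(\alpha),\qquad e(\alpha)=e^{-\sigma^2(1-\cos\alpha)}+e^{-\sigma^2(1+\cos\alpha)}.$$
As in [5], define
$$nc_0=\tfrac12G(0)+\sum_{j=1}^{n-1}G(\tfrac{\pi j}n),\qquad 2nc_0\epsilon_*=\tfrac12G(0)+\sum_{j=1}^{n-1}G(\tfrac{\pi j}n)\cos\tfrac{4\pi j}n,\tag{3}$$
$$q=\min\Big(1,\frac\epsilon{\epsilon_*}\Big),\qquad s=\max\Big(1,\frac{1+\epsilon}{1+\epsilon_*}\Big),\qquad E_n=-\frac{s^2(1+q^2\epsilon_*)}{2c_0}.$$
A *star* is a set of $2n$ equally spaced unit vectors. With $I=s/(nc_0)$ and $\lambda=\sqrt{1-q^2}$, a *planform* is a sum $\sum_ka_ke^{ik\cdot\mathbf x}$ over a star such that
$$|a_k|^2=\tfrac I2(1+\lambda l_k),\qquad a_ka_{-k}=\tfrac I2\,q\,e^{4i\arg k},\qquad l_k=-l_{-k}=\pm1.\tag{4}$$
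Its *active set* is $\Omega=\{k:l_k=1\}$. A *half circle* consists of $n$ consecutive vectors of the star.

To specify the interaction ranges, let
$$\gamma(b)=2\sum_{j\ge1}(2bj^2-1)e^{-bj^2}.$$
This function decreases to $0$ on $[2.9,\infty)$, and $\gamma(2.9)>9.6\,e^{-2.9}>\frac12$. Hence there is a unique $b_g>2.9$ with $\gamma(b_g)=(1-g)/(2-g)$. We assume
$$\big|\sigma-n\sqrt{2b_g}/\pi\big|\le\delta_g,\qquad0\le\epsilon\le1,\qquad A\ge2\sqrt{n/g}.\tag{5}$$
Under these conditions (3) shows that $c_0\ge g$, and that $I$ and $\epsilon_*$ are of exact order $1/n$.

**Theorem 1.** *For each $0<g<1$ there are $\delta_g>0$, $C$ and $n_0$ such that the following hold for $n\ge n_0$ under (5).*

*(a) $\inf\mathcal E_r=E_n+O(r)$ as $r\to0$.*

*(b) Every limit of optimal maps as $r\to0$ is almost surely a planform (4).*

*(c) If $q<1$, then with probability at least $1-C\log^2n/((1-q^2)n)$ its active set differs from a half circle in at most $C$ vectors.*

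Spurious zeros can be added to a map at arbitrarily small energy cost, so we count pinwheels after smoothing. Fix a Schwartz function $\phi$ with $\hat\phi=1$ on the unit circle. Let $\rho_R$ be the number of zeros of $\phi*u$ in the disc $|\mathbf x|\le R$, multiplied by $\Lambda^2/\pi R^2$.

**Theorem 2.** *Fix $0<g<1$. Let $n\to\infty$, with $\sigma,\epsilon,A$ depending on $n$ and satisfying (5), and suppose $q\to q_\infty$. For every $\delta>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\limsup_{r\to0}\ \sup_{u\ \rm optimal}\mathbb P\Big(\Big|\rho_R-\sqrt{\pi^2-8+8q_\infty^2}\Big|>\delta\Big)=0.$$
*The limiting density is $\sqrt{\pi^2-8}$ for $\epsilon=0$, and $\pi$ for every fixed $0<\epsilon\le1$.*

In the proofs, $c$ and $C$ denote positive constants depending only on $g$. Estimates as $r\to0$ may depend on all other parameters. We first split $G$ into a positive definite part and a part that vanishes between distinct axes of a star. Put $d(\alpha)=\sin n\alpha/(n\sin\alpha)$.

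**Lemma 1.** *For small $\delta_g$ and large $n$ there are trigonometric polynomials $h=\sum c_me^{2im\alpha}$ and $\tilde h=\sum\tilde c_me^{2im\alpha}$, with $h$ even, such that:*

*(i) $h(0)=\tilde h(0)=G(0)/2$ and $|\tilde h'(0)|\le C$.*

*(ii) The numbers $c_m$ and $\tilde c_{m+2}$ are nonnegative. They are positive for $|m|<n$ and zero for $m\in n\mathbb Z\setminus\{0\}$.*

*(iii) $G-h=d^2U$ and $G-\tilde h=d^2V$, where $U,V$ are smooth and*
$$\mathrm{Re}(e^{-4i\alpha}V)>0,\qquad|V|<2U,\qquad(U-|V|)''(0)>0.$$

Summing over $\alpha=\pi j/n$ shows that this $c_0$ agrees with (3), and that $\tilde c_2=2c_0\epsilon_*$.

*Proof.* Put $x=n\alpha/\pi$, $b=\pi^2\sigma^2/2n^2$ and $f(x)=e^{-bx^2}$. Then $|b-b_g|\le C\delta_g/n$, so $b>2.9$. Fourier transforms in $x$ use $e^{-2\pi i\xi x}$, and we write $\Phi(\xi)=\sin^2(\pi\xi)/(\xi^2(1+\xi^2))$.

*Step 1: the Gaussian.* On $[1,\infty)$ we have $f'''<0<f''''$. Thus $v(x)=\sum_{j\ge1}jf''(|x|+j)$ has $v''>0$ for $x>0$, and Pólya's argument gives
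$$\hat v(\xi)=2\int_0^\infty v''(x)\frac{1-\cos2\pi\xi x}{(2\pi\xi)^2}\,dx\ge\frac c{1+\xi^2}.$$
Define the even $C^2$ function $B=f-(1-|x|)_+*v$. The transform of $f-B$ lies between $c\Phi$ and $C\Phi$. Convolution with $(1-|x|)_+$ turns second derivatives into second differences. Telescoping gives $B=0$ for $|x|\ge1$ and
$$B(1-y)=\sum_{j\ge1}j\big[f(j-y)-f(j+y)+2yf'(j)\big],\qquad0\le y\le1.$$
In particular $B(0)=1-\gamma(b)$.

The terms with $j\ge2$ are nonnegative because $f'''<0$. The first term is positive when $\sinh(2by)/(2by)>e^{by^2}$. This holds at $y=1$, since $b>2.9$. It then holds for $0<y\le1$, since $t^{-2}\log(\sinh t/t)$ decreases. Hence $B>0$ on $(-1,1)$.

Choose a smooth even $\zeta\ge0$, supported in $[-\frac12,\frac12]$ and equal to $x^2$ on $[-\frac14,\frac14]$. Set $W=\zeta(x-1)-2\zeta(x)+\zeta(x+1)$, so that $|\hat W|\le C\Phi$. Fix a small $\eta_0>0$ and put $\eta_4=\frac32\eta_0$. For $t=0,4$, the transform of $f-B-\eta_tW$ is at least $c\Phi$. Moreover $B+\eta_tW$ is nonnegative, and it is at least $c(1-x^2)^2$ on $|x|\le\frac54$.

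*Step 2: finite $n$.* Cut off $e(\alpha)$ with an even smooth partition of unity supported in $|\alpha|<2\pi/3$. This writes $e^{-it\alpha}e(\alpha)$ as the $n$-periodization of $f+f_1$, where $f_1(-x)=\overline{f_1(x)}$. The Schwartz seminorms of $f_1$ are $O(n^{-1})$, and those of its even part are $O(n^{-2})$.

Take a smooth real $\nu$, supported in $[-\frac78,\frac14]$, with $\sum_j\nu(x+j)=1$. Then $\nu=1$ near $0$. Put
$$Z_1=\nu(x)\Big(a+\sum_jf_1(x+j)\Big),\qquad Y=\sum_j(x+j)(f_1-Z_1)(x+j),$$
with the constant $a$ chosen so that $Y'(0)=0$. Let
$$Z=Z_1+\big(\nu(x-1)-\nu(x)\big)\big(Y(x)-Y(0)\big).$$
The $1$-periodizations of $f_1-Z$ and $x(f_1-Z)$ are constant. By Poisson summation, the transform of $f_1-Z$ has double zeros at the nonzero integers. It is therefore bounded by $C\Phi/n$.

The function $Z$ is $O(1/n)$ with all derivatives, is supported in $[-\frac54,\frac54]$, and has double zeros at $\pm1$. Also $Z(0)=\sum_j(f_1(j)+jf_1'(j))=O(n^{-2})$. We replace $Z$ by $\frac12(Z(x)+\overline{Z(-x)})$, which preserves all these properties.

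Let $\nu_0$ be the even part of $\nu$, and put
$$B_t=B+\eta_tW+Z+\mu\nu_0,$$
with $\mu\in\mathbb R$ chosen so that $(2-g)B_t(0)=G(0)/2$. Since $1-\gamma(b_g)=1/(2-g)$, we have $n|\mu|\le C(\delta_g+1/n)$. The transform $\hat\nu_0$ vanishes at the nonzero integers, so $|\hat\nu_0|\le Cn\Phi$ on $\mathbb Z/n$. For small $\delta_g$ and large $n$, the transform of $f+f_1-B_t$ therefore lies between $c\Phi$ and $C\Phi$ on $\mathbb Z/n$.

Extend $B_t$ with period $n$, and set $h=G-(2-g)B_0$ and $\tilde h=G-(2-g)e^{4i\alpha}B_4$. These functions satisfy (i) and (ii). Step 1 and the bounds on $Z$ and $\mu$ give
$$\mathrm{Re}\,B_4\ge0,\qquad|B_4|\le\tfrac74B_0,\qquad\partial_x^2(B_0-|B_4|)(0)=2\eta_0+O(1/n).$$

*Step 3: strictness and smoothness.* Add a sufficiently small positive multiple of $d^2-\nu_0$, with $\nu_0$ periodized, to both $B_t$. The Fejér kernel $d^2$ contains only the modes $|m|<n$, so (i) and (ii) persist. Now the inequalities in (iii) hold, with continuous $U,V$.

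The Fourier coefficients are $O(m^{-4})$, so the Fourier series of $h$ and $e^{-4i\alpha}\tilde h$ converge in $C^2$. Truncate them at high order. Restore their values at all $\pi j/n$, and their derivatives for $1\le j<n$, by Hermite interpolation with the $2n-1$ modes $|m|<n$. The corrections are arbitrarily small, and by uniqueness they have real coefficients and the required parity. All strict inequalities persist. ∎

We next turn Lemma 1 into a sum of squares. Fix a smooth radial cutoff $\psi(k)$, supported in $\frac12\le|k|\le2$ and equal to $1$ near the unit circle. For a smooth function $F(\theta,\theta')$ of the directions of $k,k'$, let $[F]_-$ and $[F]_+$ be the bilinear multipliers with symbol $\psi(k)\psi(k')F$, applied to $(u,\bar u)$ and $(u,u)$ respectively. For a finite sum of waves on the unit circle,
$$[F]_-=\sum F\,a_k\bar a_{k'}e^{i(k-k')\cdot\mathbf x},\qquad[F]_+=\sum F\,a_ka_{k'}e^{i(k+k')\cdot\mathbf x}.$$

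Choose a small $\alpha_0$ with $|V|<U$ for $0<|\alpha|\le\alpha_0$. We use two even, smooth, $2\pi$-periodic functions.

- The function $\tau$ satisfies $\tau(\alpha)^2+\tau(\alpha+\pi)^2=1$. It equals $1$ near $0$, and $1/\sqrt2$ at distance more than $\alpha_0$ from $\pi\mathbb Z$.
- The function $\vartheta$ takes values in $[0,\frac\pi2]$. It vanishes only at $0$, to infinite order, and equals $\frac\pi2$ for $\frac\pi2\le|\alpha|\le\pi$.

By (iii), $U_1=U-\tau^2|V|$ is positive except for a nondegenerate double zero at $0$. For $|\alpha|\le\pi$ define
$$\chi=\tau d\sqrt{V/h(0)},\qquad\tilde\chi=\pm\,d\sin\vartheta\sqrt{U_1/h(0)},\qquad\beta=d\cos\vartheta\,\mathrm{sgn}(\alpha)\sqrt{U_1},$$
with $\chi(0)=\tilde\chi(\pi)=1$. These functions are smooth and periodic. We have $\chi(-\alpha)=\overline{\chi(\alpha)}$ and $|\chi'(0)|\le C$, and $\tilde\chi$ is even. Put
$$S_m=[e^{-im(\theta+\theta')}\chi(\theta'-\theta)]_-,\qquad P_m=[e^{-im(\theta+\theta'-\pi)}\tilde\chi(\theta'-\theta)]_+,$$
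$$X_j=[e^{ij(\theta+\theta')/2}\beta(\theta'-\theta)]_-\qquad(j=0,1).$$
In $X_1$ the angles are represented with $|\theta'-\theta|\le\pi/2$. Finally define the nonnegative quantity
$$\begin{aligned}\mathcal S[u]={}&\tfrac12\sum_mc_m\Big\langle\Big|S_m-\frac{s\delta_{m0}}{c_0}\Big|^2\Big\rangle+\tfrac14\sum_m\tilde c_m\Big\langle\Big|P_m-\frac{sq\delta_{m2}}{c_0}\Big|^2\Big\rangle\\&+\tfrac14\langle|X_0|^2+|X_1|^2\rangle+(s-1)\langle|u|^2-\mathrm{Re}\,\bar uM\bar u\rangle.\end{aligned}\tag{6}$$

**Lemma 2.** *There is a translation invariant cubic operator $T$ with Schwartz kernel such that, uniformly over admissible maps,*
$$\mathcal E_r[u]=E_n+\mathcal S[u]+\big(r^{-1}+O(1)\big)\langle|Du|^2\rangle+2\,\mathrm{Re}\langle\overline{Du}\;T[u]\rangle.\tag{7}$$

*Proof.* Up to errors $O(\langle|Du|^2\rangle)$, we have $\langle S_0\rangle=\langle|u|^2\rangle$ and $\mathrm{Re}\langle P_2\rangle=\mathrm{Re}\langle\bar uM\bar u\rangle$. Also $sq\epsilon_*+s-1=\epsilon$. So the constant and quadratic terms of (2) and (7) agree. It remains to compare $Q$ with the quartic part $Q_0$ of $\mathcal S$.

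We describe a quartic form in $u,u,\bar u,\bar u$ by its symbol $\frac14\Gamma(k_1,k_2;k_3,k_4)$ on $k_1+k_2=k_3+k_4$, symmetrized in each pair. For $Q$,
$$\Gamma=2(g-1)+(2-g)\big[\hat K(k_1-k_3)+\hat K(k_2-k_3)+\hat K(k_1+k_2)\big].\tag{8}$$
We may cut off $\Gamma$ smoothly beyond $|k_i|=10$, at a cost $O(\langle|Du|^2\rangle)$. Indeed, the removed part of $u$ and the field $u-\psi u$ are bounded and have mean square $O(\langle|Du|^2\rangle)$, and the removed part is orthogonal to $N[\psi u]$.

Put $\omega_i=1-|k_i|^2$. Four unit vectors with zero sum cancel in pairs. Up to order within the pairs, the set where all $\omega_i$ vanish thus has two branches:
$$\text{I: }(k_1,k_2;k_1,k_2),\ \ \alpha=\theta_2-\theta_1;\qquad\text{II: }(k_1,-k_1;k_3,-k_3),\ \ \alpha=\theta_3-\theta_1.$$
The symbol of $\langle|[F]_-|^2\rangle$ is the sum of $F(\theta_1,\theta_3)\overline{F(\theta_4,\theta_2)}$ over the four permutations within pairs. For symmetric $F$, that of $\langle|[F]_+|^2\rangle$ is $4F(\theta_1,\theta_2)\overline{F(\theta_3,\theta_4)}$. The contributions to the symbol $\Gamma_0$ of $Q_0$ are therefore:

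| Squares | Branch I | Branch II |
|---|---|---|
| $S_m$ | $h+\tau^2d^2\lvert V\rvert$ | $h(0)[\chi(\alpha)^2+\chi(\alpha+\pi)^2]=d^2V$ |
| $P_m$ | $d^2U_1\sin^2\vartheta$ | $\tilde h$ |
| $X_0,X_1$ | $d^2U_1\cos^2\vartheta$ | $0$ |

In the last entry the contributions of $X_0$ and $X_1$ cancel. Both columns sum to $G(\alpha)$, which is also the value of $\Gamma$. Hence $\Psi=\Gamma-\Gamma_0$ vanishes wherever all $\omega_i$ do.

We claim that
$$\Psi=\sum_{i=1}^4\omega_i\Psi_i,\qquad\Psi_i\in C_c^\infty.\tag{9}$$
By a partition of unity it suffices to prove this near a common zero of the $\omega_i$. If the four vectors are not collinear, the $d\omega_i$ are independent and Taylor's formula applies.

Near a collinear zero, relabel the vectors and change signs so that $p_1+p_2=p_3+p_4$, with all $p_i$ close to one unit vector. Let $y_i$ be their transverse components, and use $(y_i,\omega_i)_{i\le3}$ as coordinates. On $\omega_1=\omega_2=\omega_3=0$,
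$$\omega_4=-2(p_1-p_3)\cdot(p_2-p_3).$$
This is $(y_1-y_3)(y_2-y_3)$ times a nonvanishing smooth function. The restriction of $\Psi$ vanishes on both planes $y_1=y_3$ and $y_2=y_3$, so it is divisible by $\omega_4$. Taylor's formula in $\omega_1,\omega_2,\omega_3$ proves (9).

The symbol $\Psi$ is invariant under rotations and under permutations within pairs. It is conjugated by reflections and by exchange of the pairs. We average (9) over these symmetries. The cubic operator $T$ with symbol $\frac12\Psi_4$ then gives (7). ∎

The squares single out the planforms of [5].

**Lemma 3.** *Let $u$ be a bounded solution of $Du=0$. The squared fields that occur with positive coefficient in the $S_m$, $P_m$ and $X_j$ terms of (6) all vanish if and only if $u$ is a planform (4). In that case $\mathcal S[u]=0$.*

*Proof.* Suppose they vanish. The transform $\hat u$ is a distribution on the unit circle. Assume that its support contains $k,k'$ with $\theta-\theta'\notin(\pi/n)\mathbb Z$. Addition of unit vectors is a local diffeomorphism at $(k,k')$, and the only other preimage of $k+k'$ is $(k',k)$. Near $k+k'$, the transform of $P_1$ is thus twice the image of $\hat u\otimes\hat u$ times a nonvanishing symbol. This contradicts $P_1=0$. So $\hat u$ is supported on a star, and boundedness makes $u$ a trigonometric sum.

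At the multiples of $\pi/n$, the function $\chi$ vanishes except at $0$, $\tilde\chi$ vanishes except at $\pi$, and $\beta$ always vanishes. Any sum over a star therefore has $X_j=0$ and
$$S_m=\sum_k|a_k|^2e^{-2im\arg k},\qquad P_m=\sum_ka_ka_{-k}e^{-2im\arg k}.$$
By Lemma 1(ii) and discrete Fourier inversion, the squares vanish exactly when $|a_k|^2+|a_{-k}|^2=I$ and $2a_ka_{-k}=Iqe^{4i\arg k}$. This is (4). If $s>1$ then $q=1$, so the last term of (6) vanishes too. ∎

Minimizing (7) over $Du$ suggests an energy gain $r\langle|T[u]|^2\rangle$. To evaluate it on a planform, write $N[u]=\sum_\xi N_\xi e^{i\xi\cdot\mathbf x}$ and set
$$J(u)=\sum_{|\xi|\ne1}\frac{|N_\xi|^2}{(1-|\xi|^2)^2}.$$

**Lemma 4.** *For a planform, the coefficient of $T[u]$ at $|\xi|\ne1$ is $N_\xi/(1-|\xi|^2)$, and $\langle|T[u]|^2\rangle\le J(u)+C\log^2n$.*

*Proof.* The fields $S_m,P_m,X_j$ are constant on a planform. Hence the gradient of $Q_0$ there has no frequencies off the unit circle. Together with (9), this gives the first assertion.

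For the frequencies on the circle we bound $\Psi_4$ on quadruples from the star. Near the circle $\Gamma_0$ depends only on angles. Along either branch the radial derivatives of $\Gamma$ are bounded uniformly in $\sigma$, since $te^{-t}$ is bounded for $t\ge0$.

On branch II, symmetry gives $\Psi_3=\Psi_4$. Varying $|k_3|=|k_4|$ in (9) then gives $|\Psi_4|\le C$. On branch I we have $\Psi_2=\overline{\Psi_4}$, and varying $|k_2|=|k_4|$ gives $|\mathrm{Re}\,\Psi_4|\le C$. At collinear quadruples $\Psi_4$ is real by reflection symmetry.

At a noncollinear quadruple of branch I, fix $k_1,k_2$ and rotate $k_3$ by an angle $t$. At $t=0$ we have $|d\omega_4/dt|=2|\sin\alpha|$, and $\theta_3,\theta_4$ move with speed at most $1$. Dropping the terms with two vanishing factors leaves
$$\Gamma_0=h\Big(\frac{\theta_1+\theta_3-\theta_2-\theta_4}2\Big)\chi(\theta_3-\theta_1)\chi(\theta_4-\theta_2)+O(t^2).$$
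Both $\Gamma$ and $h$ are real, $|h|\le h(0)$, and $|\chi'(0)|\le C$. Thus $|\mathrm{Im}\,\Psi_4|\le C/|\sin\alpha|$.

Since $|a_k|\le Cn^{-1/2}$, each of the $2n$ coefficients of $T[u]$ on the circle is at most $Cn^{-1/2}\log n$. ∎

The gain $J$ depends on the active set. Replacing $k_3$ by $-k_3$ in (8) gives the symmetric function
$$\Gamma_{123}=2(g-1)+(2-g)\sum_{i<j}\hat K(k_i+k_j).$$
Let $o_{123}\in\{1,3,6\}$ be the number of distinct orderings of $(k_1,k_2,k_3)$, and define
$$H(\Omega)=\sum_{k_1,k_2,k_3\in\Omega}\frac{o_{123}\,\Gamma_{123}^2}{|k_1+k_2|^2\,|k_1+k_3|^2\,|k_2+k_3|^2}.\tag{10}$$
We will use Mann's theorem [12]: if a sum of $m$ roots of unity vanishes and no proper subsum does, then the order of each ratio of its terms divides the product of the primes up to $m$.

**Lemma 5.** *There is a number $J_0$, the same for all planforms (4), such that*
$$\big|J(u)-J_0+\tfrac1{36}(1-q^2)I^3H(\Omega)\big|\le C.$$

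*Proof.* For unit vectors with sum $\xi=k_1+k_2+k_3$,
$$\big|1-|\xi|^2\big|=|k_1+k_2|\,|k_1+k_3|\,|k_2+k_3|.$$
So only triples without an antipodal pair enter $J$. With $a_i=a_{k_i}$ and $b_i=\bar a_{-k_i}$,
$$N_\xi=\tfrac16\sum_{k_1+k_2+k_3=\xi}\Gamma_{123}\Pi_{123},\qquad\Pi_{123}=a_1a_2b_3+a_1b_2a_3+b_1a_2a_3.$$

First consider cross terms in $|N_\xi|^2$ between triples that are not permutations of each other. Each gives a vanishing sum of six star vectors. It contains no cancelling pair, since the other four vectors would then cancel in pairs too. It is therefore minimal, or consists of two equilateral triangles.

By Mann's theorem there are $O(n)$ minimal sums, and their denominators are bounded below. There are $O(n^2)$ pairs of triangles. For these, either $\xi=0$, or two vectors $k_1,k_2$ of the triple belong to one triangle. In the latter case the denominator is $|k_3+k_1|^2|k_3+k_2|^2$. Its reciprocal sums to $O(n^2)$ over $k_3$, and to $O(n^3)$ in total. Each cross term carries six amplitudes, whose product is $O(n^{-3})$. The cross terms thus contribute $O(1)$.

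The remaining terms are $\frac1{36}\sum o_{123}\Gamma_{123}^2|\Pi_{123}|^2/(1-|\xi|^2)^2$. By (4), the average of $|\Pi_{123}|^2$ over a triple and its negative is
$$\frac{I^3}8\Big[3-\lambda^2\sum_{i<j}l_{k_i}l_{k_j}+2q^2\sum_{i<j}\cos4(\theta_i-\theta_j)\Big].$$
The first sum in the bracket is $3$ for triples in $\Omega$ or in $-\Omega$, and $-1$ otherwise. This proves the formula. ∎

The energy (10) penalizes active vectors that are nearly antiparallel. A half circle has such pairs only near its two ends.

**Lemma 6.** *There are $c,C>0$ such that, for large $n$, every active set with $H(\Omega)\le\min H+cn^4$ differs from a half circle in at most $C$ vectors.*

*Proof.* Number the star cyclically, so that $l_{j+n}=-l_j$. A *wall* is an index $j$ modulo $n$ with $l_j\ne l_{j+1}$. The number of walls is odd.

The triple $(k_{p+i},k_{p+j},-k_p)$ or its negative is active exactly when $l_{p+i}=l_{p+j}\ne l_p$. For fixed $i,j\ne0$, counting the three positions of the last vector, its contribution to $n^{-4}H$ tends to
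$$w(i,j)=\frac{3\,o\,(2-g)^2\big[e^{-b_gi^2}+e^{-b_gj^2}-2\gamma(b_g)\big]^2}{4\pi^4i^2j^2}.$$
Here $o=3$ if $i=j$, and $o=6$ otherwise. Since $\gamma(b_g)>e^{-b_g}$, we have $w_0:=w(1,1)>0$.

For a sign sequence on $\mathbb Z$ with finitely many walls, put
$$\mathcal H(l)=\sum_{p,i,j}w(i,j)\,\mathbf 1\{l_{p+i}=l_{p+j}\ne l_p\}.$$
Each wall contributes at least $w_0$. Let $\mathcal H_*$ be the infimum of $\mathcal H$ over sequences with an odd number of walls.

Place a fixed such pattern of walls on the star. We claim that $n^{-4}H\to\mathcal H(l)$. In any triple some pair has a sum of length at least $1$. Writing the third vector as $-k_p$, we bound its term in $n^{-4}H$ by $C/(i^2j^2)$, where $|i|,|j|\le n$. Both $|i|$ and $|j|$ are at least the distance from $p$ to the walls. This bound is summable over $p,i,j$, which proves the claim. Hence $\limsup n^{-4}\min H\le\mathcal H_*<\infty$.

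Now take any sequence of active sets with $n\to\infty$ and $n^{-4}H\le\mathcal H_*+w_0/2$. The number of walls is bounded. Along a subsequence they form clusters of fixed shape whose mutual distances diverge. Since all terms are nonnegative, $\liminf n^{-4}H$ is at least the sum of $\mathcal H$ over the clusters.

Some cluster has an odd number of walls and contributes at least $\mathcal H_*$. Any other cluster would add at least $w_0$, so there is only one. It follows that $n^{-4}\min H\to\mathcal H_*$. It also follows that the walls of all such sets lie in an interval of uniformly bounded length, since otherwise a subsequence would have two clusters. Taking $c=w_0/4$ proves the lemma. ∎

We can now compare an arbitrary optimal map with the best planform.

*Proof of Theorem 1.* Let $u_0$ be a planform whose active set minimizes $H$. It satisfies $|u_0|\le\sqrt{2ns/c_0}<A$. For small $r$, the trial map
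$$u=u_0-r\sum_{|\xi|\ne1}\frac{N_\xi}{(1-|\xi|^2)^2}e^{i\xi\cdot\mathbf x}$$
is admissible, and $\mathcal S[u]=O(r^2)$. Lemmas 2 and 4 give
$$\inf\mathcal E_r\le E_n-rJ(u_0)+O(r^2).\tag{11}$$
The field $T[u]$ is uniformly bounded on admissible maps. Completing the square in (7) gives, for every such map,
$$\mathcal E_r[u]\ge E_n+\mathcal S[u]-r\langle|T[u]|^2\rangle-O(r^2).\tag{12}$$
This proves (a).

For optimal maps, (7), (11) and (12) imply
$$\langle|Du|^2\rangle=O(r^2),\qquad\mathcal S[u]=O(r),\qquad\langle|T[u]|^2\rangle\ge J(u_0)-1-O(r).$$
Let $u_\infty$ be a limit. By continuity and stationarity, almost every realization solves $Du_\infty=0$ and makes the squares of Lemma 3 vanish everywhere. That lemma gives (b).

The last inequality also passes to the limit. By stationarity, $\langle|T[u_\infty]|^2\rangle$ is the expectation of the spatial mean of $|T[u_\infty]|^2$. Lemmas 4 and 5 therefore yield
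$$(1-q^2)\,I^3\,\big\langle H(\Omega)-\min H\big\rangle\le C\log^2n.$$
Since $I\ge c/n$, Lemma 6 and Markov's inequality give (c). ∎

It remains to count pinwheels. The Gaussian computation below is that of [4,5]. We include the argument that it applies to every choice of phases in (4).

*Proof of Theorem 2.* The law of $u_\infty$ is a mixture of planforms viewed from a random point. Take any sequence of planforms with $n\to\infty$. If $q_\infty<1$, Theorem 1(c) lets us assume that their active sets are half circles up to boundedly many vectors. Apply an E(2) rotation to center these half circles on $\theta=0$, and normalize the mean square to $1$. With $\lambda_\infty=\sqrt{1-q_\infty^2}$, equation (4) gives
$$\begin{aligned}\langle u(\mathbf x)\bar u(0)\rangle&\to\int e^{ik\cdot\mathbf x}\,(1+\lambda_\infty\,\mathrm{sgn}\cos\theta)\,\frac{d\theta}{2\pi},\\ \langle u(\mathbf x)u(0)\rangle&\to q_\infty\int e^{ik\cdot\mathbf x}e^{4i\theta}\,\frac{d\theta}{2\pi},\end{aligned}\tag{13}$$
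where $k=(\cos\theta,\sin\theta)$. If $q_\infty=1$, this holds for arbitrary active sets.

A mixed moment of order $m$ is a sum over $m$-tuples of star vectors with zero sum, and each term is $O(n^{-m/2})$. Decompose a tuple into minimal vanishing subsums. By Mann's theorem each subsum can be chosen in $O_m(n)$ ways. Tuples containing a minimal subsum of length at least $3$ therefore number $O_m(n^{(m-1)/2})$, and are negligible. So are tuples admitting more than one pairing.

The moments thus converge to those given by Wick's rule. All derivatives have bounded second moments, which gives tightness. Hence the planforms converge in law in $C^1_{\rm loc}$ to the centered Gaussian field $u_G$ with covariances (13).

We use the following facts about a smooth stationary Gaussian field from $\mathbb R^2$ to $\mathbb R^2$ whose value has a density $p$ [13]. Its zeros are almost surely nondegenerate and avoid any given circle. Their mean number per area is $p(0)$ times the expected absolute Jacobian, conditioned on a zero.

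By (13), $(u_G,\nabla u_G)$ at a point is a circular complex Gaussian vector, and $p(0)=1/\pi$. Given $u_G=0$, the two partial derivatives are independent, with variances $\frac12-4\lambda_\infty^2/\pi^2$ and $\frac12$. Independent standard complex Gaussians satisfy $\langle|\mathrm{Im}\,\bar\xi_1\xi_2|\rangle=\frac12$. The mean number of zeros per area $\Lambda^2$ is therefore
$$4\pi^2\cdot\frac1\pi\cdot\frac12\sqrt{\frac12\Big(\frac12-\frac{4\lambda_\infty^2}{\pi^2}\Big)}=\sqrt{\pi^2-8+8q_\infty^2}.$$
The covariances (13) decay at infinity, so $u_G$ is mixing. By the ergodic theorem, its density $\rho_R$ converges in probability to this value.

For fixed $R$, consider the fields on the closed disc that have a degenerate zero, a zero on the boundary, or a density error greater than $\delta$. They form a closed subset of $C^1$, invariant under E(2) rotations and positive multiples. The smoothed optimal maps converge in law in $C^1_{\rm loc}$, along subsequences, to $\phi*u_\infty=u_\infty$. Apply the portmanteau inequality to this closed set, first as $r\to0$ and then as $n\to\infty$. Letting $R\to\infty$ finishes the proof. For fixed $\epsilon>0$ we have $q=1$ for large $n$, because $\epsilon_*=O(1/n)$. ∎

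In the parameter range (5), these results confirm the leading-order energy and planforms of [5] against all admissible competitors, including disordered and polycrystalline maps. They also show that the equality of the $2^n$ energies is a property of the cubic amplitude equations that the full model does not share. A planform lowers its energy by exciting harmonics close to the critical circle, and it does so best when its active wave vectors lie side by side.

Euclidean symmetry therefore has a large effect on the optimum. A breaking strength of order $\Lambda/\sigma$ raises the optimal pinwheel density from $\sqrt{\pi^2-8}$ to $\pi$. With shift symmetry, $\pi$ describes the majority of planforms, as found in [4], but not the optimal maps. Once $\epsilon\ge\epsilon_*$, it describes every optimal map in the limit of Theorem 2, with no assumption about how the planforms are sampled.

The proof takes $r\to0$ before $\sigma\to\infty$, and it does not cover the interaction ranges between the intervals (5). It also concerns energy minimization only. The selecting energy is of relative order $r$, so development from random initial conditions may well remain in metastable states with density near $\pi$. In the regime treated here, however, the observed value can be the density of the optimal map only if shift symmetry is broken.
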